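# On the Limits of Hardness for K-Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao and Balzano proved that fitting two $r$-dimensional subspaces to a data set is NP-hard to approximate within any finite factor. This report determines how far that result extends in two directions. Firstly, we let the algorithm use more and larger subspaces than the optimum. Principal component analysis (PCA) matches the best $K$ subspaces of dimension $r$ with one subspace of dimension $Kr$. We prove that the factor $K$ is optimal: for all fixed $K\ge2$, $L\ge1$ and $\varepsilon>0$, with $r$ part of the input, no polynomial time algorithm achieves a finite approximation factor with $L$ subspaces of dimension $(K-\varepsilon)r$, unless P = NP. The proof is a deterministic Turing reduction from constant-factor approximation of treewidth, whose hardness is a recent theorem of Bonnet. Secondly, we let the subspaces have different dimensions. If all but one of them have bounded total dimension, we give a polynomial time approximation scheme, however large the remaining subspace is.

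## 1 Problem Formulation

A data set $\mathcal X=(x_1,\dots,x_N)$ is a list of rational vectors in $\mathbb R^D$, with repetitions allowed. All subspaces and hyperplanes are linear. Algorithms represent them by rational bases, and running time is measured in bit operations. We write $P_S$ for the orthogonal projection onto $S$, and $d(x,S)=\|x-P_Sx\|$.

**Definition 1.** In the *K-Subspaces* (KSS) problem, we are given $\mathcal X$ and integers $r_1\ge\dots\ge r_K\ge1$. We seek subspaces $S_1,\dots,S_K$ with $\dim S_k\le r_k$ that minimize the cost
$$\sum_{i=1}^N\min_k d(x_i,S_k)^2 .$$
The minimum cost is denoted by OPT.

Tao and Balzano [12] showed that deciding whether $\mathrm{OPT}=0$ is NP-hard for $K=2$ and $r_1=r_2$, which rules out every finite approximation factor. They also showed that KSS is APX-hard when $K$ is part of the input and all $r_k$ equal a fixed constant. One way around such results is to relax the output.

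**Definition 2.** An *$(\alpha,L,\beta)$-algorithm* for $K$ subspaces takes an instance with $r_1=\dots=r_K=r$. It outputs $L$ subspaces, each of dimension at most $\beta r$, whose cost is at most $\alpha\cdot\mathrm{OPT}$. The factor $\alpha$ is finite and may depend on the instance.

We use PCA in the following standard form.

**Fact 3.** *Fix $\delta>0$. Let $A$ be a rational positive semidefinite matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and let $r\le D$. The minimum of $\operatorname{tr}A(I-P_W)$ over $r$-dimensional subspaces $W$ is $\sum_{j>r}\lambda_j$. An $r$-dimensional subspace within a factor $1+\delta$ of this minimum can be found in polynomial time.*

The factor $1+\delta$ only accounts for rounding. If $\operatorname{rank}A\le r$, Gaussian elimination suffices. Otherwise the minimum is at least inverse exponential in a polynomial of the input size, so polynomially many bits of precision suffice.

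Any $K$ subspaces of dimension $r$ lie in a common subspace of dimension at most $Kr$. Hence PCA, which does no clustering at all, is a $(1+\delta,1,K)$-algorithm.

We prove two results. Firstly, unless P = NP, there is no polynomial time $(\alpha,L,K-\varepsilon)$-algorithm for any constants $K\ge2$, $L$ and $\varepsilon>0$ (Corollary 13). Our reduction is unconditional, and the conclusion P = NP uses the preprint [3]. The dimension $r$ grows in this reduction. Secondly, KSS has a polynomial time approximation scheme (PTAS) whenever $r_2+\dots+r_K$ is bounded (Theorem 17). For families of dimensions closed under taking smaller ones, the two hardness results of [12] are therefore the only obstructions to a PTAS (Corollary 18).

## 2 Inapproximability for Enlarged Subspaces

The closest earlier results are the following. Besides [12], Bentert et al. [1] proved that covering by two hyperplanes is NP-hard. Bhattiprolu et al. [2] proved, under randomized reductions, that the least number of points outside a hyperplane is NP-hard to approximate within any constant. These results do not address a constant-factor enlargement of the dimension.

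Under the Small Set Expansion Hypothesis (SSEH), Hardt and Moitra [7] proved hardness of finding a single subspace whose share of the data is slightly below its share of the dimension. The case $K=L=2$ of Corollary 13 can also be deduced under SSEH from Manurangsi's hypergraph bisection gap [9], by using one coordinate for each hyperedge. That route starts from a nearly extreme gap. Our reduction needs only constant-factor hardness, and it applies to all constants $K$ and $L$.

### 2.1 Treewidth and Separations

**Definition 4.** A *tree decomposition* of $G=(V,E)$ is a tree whose nodes carry subsets of $V$, called bags. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one, and the *treewidth* $\operatorname{tw}(G)$ is the least possible width.

A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. It *splits* a set $T\subseteq V$ of *terminals* if
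$$|A\cap B|<\min\{|A\cap T|,\ |B\cap T|\}.$$

**Theorem 5** (Bonnet [3]). *If treewidth can be approximated within some constant factor in polynomial time, then* P = NP.

Wu, Austrin, Pitassi and Liu [13] had earlier ruled out such an approximation under SSEH. Thus our hardness results also hold under SSEH, independently of [3].

The next two lemmas are standard, the first being the recursion of Robertson and Seymour [11]. We prove them in the form we need.

**Lemma 6.** *Fix an integer $c\ge1$. Suppose that a polynomial time algorithm, given a graph $G$, an integer $w>\operatorname{tw}(G)$ and a set $T$ of $cw$ vertices, finds a separation that splits $T$. Then a tree decomposition of width less than $2c(\operatorname{tw}(G)+1)$ can be found in polynomial time.*

*Proof.* Suppose first that we know some $w>\operatorname{tw}(G)$, and let $m=cw$. We describe a procedure that takes an induced subgraph with fewer than $m$ terminals and returns a decomposition in which some bag contains all the terminals. The first call has no terminals.

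If the subgraph has at most $m$ vertices, return a single bag. Otherwise, promote vertices to terminals until the terminal set $T$ has size $m$. Find a separation $(A,B)$ that splits $T$, and let $Z=A\cap B$. Recurse on $G[A]$ with terminals $T_A=(T\cap A)\cup Z$, and on $G[B]$ with terminals $T_B=(T\cap B)\cup Z$. These calls are valid because
$$|T_A|=m-|T\cap B|+|Z|<m,$$
and likewise $|T_B|<m$. Join a new bag $T\cup Z$ to the returned bags containing $T_A$ and $T_B$. This is a tree decomposition, and all its bags have size less than $2m$.

A nonterminal is passed as a nonterminal to at most one child call, and a terminal never becomes a nonterminal. So each vertex is promoted at most once. Every call that recurses promotes a vertex, so there are at most $|V|$ such calls.

Finally, try $w=1,2,\dots$, enforcing the time bound of the assumed algorithm and checking its outputs. The first success occurs at some $w\le\operatorname{tw}(G)+1$. □

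**Lemma 7.** *Let $\operatorname{tw}(G)<w$, let $T$ be a set of $m$ vertices, and let $h\ge1$. There is a set $Z$ of at most $hw$ vertices such that each component of $G-Z$ contains at most $m/h$ vertices of $T$.*

*Proof.* Root a decomposition whose bags have size at most $w$. While more than $m/h$ terminals remain, choose a lowest node whose subtree contains more than $m/h$ remaining terminals. Add its bag to $Z$, and delete all vertices occurring in that subtree from the graph and from all bags. There are fewer than $h$ rounds.

A component of $G-Z$ lies either in the final remainder, or among the vertices deleted in one round below a single child of the chosen node. In both cases it contains at most $m/h$ terminals. □

### 2.2 Inapproximability Result for Every Fixed $K$

Our main theorem says that, even when the dimensions of the $K$ subspaces add up to barely more than $D$, it is hard to find any hyperplane through a noticeable part of the data.

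**Theorem 8.** *Fix $K\ge2$ and $0<\eta<1/2$. Suppose that a polynomial time algorithm has the following guarantee. Given a data set that spans $\mathbb R^D$ and lies in the union of $K$ subspaces of dimension at most $(1/K+\eta)D$, it finds a hyperplane containing at least an $\eta$ fraction of the data. Then treewidth can be approximated within a factor $O(\eta^{-3})$ in polynomial time, and hence* P = NP.

The slack in the dimension is necessary. If the dimensions are at most $D/K$, the subspaces form a direct sum. The linear matroid of the nonzero data then has at least two connected components, and these can be computed in polynomial time. Deleting the smallest one leaves at least half of the data in a hyperplane.

**The construction** Let $h=\lceil3/\eta\rceil$ and $c=h^2(h+3)$. We will implement the algorithm required by Lemma 6. Its input is a graph $G$ on $V=\{1,\dots,n\}$, an integer $w>\operatorname{tw}(G)$, and a set $T$ of $m=cw$ terminals.

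For $J\subseteq V$, let $\Gamma(J)$ consist of $J$ and its neighbors, and let $\partial J=\Gamma(J)\setminus J$. We write $\Gamma(v)$ for $\Gamma(\{v\})$, and $d_v$ for the degree of $v$. Set
$$s=n^3,\qquad \sigma=hs+n,\qquad n_v=hs\,d_v+s\cdot\mathbf 1[v\in T].$$

A *signal* is a tuple $g=(g_u)_{u\in V}$ of real polynomials of degree less than $\sigma$ with the following property. For each $v\in V$, there is a polynomial $f_v$ of degree less than $n_v$ such that
$$e^{vy}f_v(u+y)\equiv g_u(y)\pmod{y^\sigma}\qquad\text{for all }u\in\Gamma(v).\tag{1}$$
This is a congruence of power series in $y$, and $n_v=0$ means that $f_v=0$. The *support* of $g$ is $\{u:g_u\ne0\}$.

The conditions (1) form a homogeneous linear system with rational coefficients and polynomial bit size. We can therefore compute a rational basis $g^{(1)},\dots,g^{(D)}$ of the space of signals. Create $N=mh\sigma$ data in $\mathbb R^D$:
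$$x_{u,j}=\big(g^{(1)}_u(j),\dots,g^{(D)}_u(j)\big),\qquad u\in T,\quad j=1,\dots,h\sigma .$$
Each $a\in\mathbb R^D$ corresponds to the signal $g=\sum_ia_ig^{(i)}$, and
$$\langle a,x_{u,j}\rangle=g_u(j).\tag{2}$$

**The high level ideas of the proof** The reduction in [12] uses one coordinate for each vertex, so a balanced separator of size $\ell$ gives subspaces of dimension $(n+\ell)/2$. When $\ell$ is much smaller than $n$, a constant-factor gap in $\ell$ hardly changes this dimension.

In our construction, the unknowns and the equations at a nonterminal almost cancel, while each terminal contributes about $s$ degrees of freedom. Thus $D\approx sm$, however many vertices the graph has. Confining a signal to one side of a separator costs about $hs$ degrees of freedom for each separator vertex. If the treewidth is much smaller than $m$, this loss is negligible, and the data break into $K$ nearly independent pieces.

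Conversely, a hyperplane through many data gives a nonzero signal that vanishes at many terminals. We show that a signal can exist only if the terminals in and around its support pay for the boundary of the support. That boundary is the separator we want.

For generic coefficients, this is the principle behind the linear representation of gammoids [8]. To obtain explicit coefficients, we count the zeros of a Wronskian, as in the subspace designs of Guruswami and Kopparty [6]. The use of such designs to enforce a Hall-type condition is an idea from the work of Chatterjee et al. [4] on bipartite matching.

**The proof** We begin with the bound on supports. It holds for every terminal set, including the empty one.

**Proposition 9.** *If $J$ is the support of a nonzero signal, then $h|\partial J|<|\Gamma(J)\cap T|$.*

*Proof.* Let $I=\Gamma(J)$. For each $v\in I$, some $u\in\Gamma(v)$ has $g_u\ne0$, so (1) gives $f_v\ne0$. The functions $F_v(z)=e^{vz}f_v(z)$, for $v\in I$, have distinct exponents and are therefore linearly independent. They are analytic, so their Wronskian is not identically zero. Every derivative of $F_v$ is $e^{vz}$ times a polynomial of degree less than $n_v$. Hence
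$$\det\big(F_v^{(j)}(z)\big)_{0\le j<|I|,\ v\in I}=e^{z\sum_{v\in I}v}\,p(z),$$
where $p$ is a nonzero polynomial with
$$\deg p<\sum_{v\in I}n_v=hs\sum_{v\in I}d_v+s|I\cap T|.\tag{3}$$

Fix $u\in V$, and let $b_u=|I\cap\Gamma(u)|$. We bound the order of vanishing of $p$ at $u$. For each $v\in I\cap\Gamma(u)$, rescale column $v$ by $e^{-uv}$. By (1), the rescaled function satisfies
$$e^{-uv}F_v(u+y)=g_u(y)+O(y^\sigma).$$
If a function is $O(y^\sigma)$, then all entries of its column are $O(y^{hs})$, because we take fewer than $n$ derivatives and $\sigma-n=hs$.

If $u\notin J$, this applies to all $b_u$ of these columns, so $p$ vanishes at $u$ to order at least $hs\,b_u$. If $u\in J$, subtract one of these columns from the other $b_u-1$. This cancels $g_u$, so the order is at least $hs(b_u-1)$.

Since $\sum_u b_u=\sum_{v\in I}(d_v+1)$, summing over $u$ gives
$$\deg p\ge hs\Big(\sum_{v\in I}d_v+|I|-|J|\Big).$$
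Comparing this with (3) proves the proposition. □

**Proposition 10.** *For every $J\subseteq V$, the signals with support contained in $J$ form a space of dimension at least*
$$s\big(|J\cap T|-(h+1)|\partial J|-1\big).$$
*Moreover, $s(m-1)\le D\le sm$.*

*Proof.* Since $n_v\le\sigma(d_v+1)$, a nonzero polynomial of degree less than $n_v$ cannot vanish to order $\sigma$ at all points of $\Gamma(v)$. So the linear map $f_v\mapsto(g_u)_{u\in\Gamma(v)}$ defined by (1) is injective. The existence of $f_v$ therefore amounts to
$$\sigma(d_v+1)-n_v=\sigma+nd_v-s\cdot\mathbf 1[v\in T]$$
linear equations on $(g_u)_{u\in\Gamma(v)}$.

A tuple supported in $J$ has $\sigma|J|$ coefficients, and it automatically satisfies the equations at each $v\notin\Gamma(J)$. Since $\sum_vnd_v\le s$, the space of solutions has dimension at least
$$\sigma|J|-\sigma|\Gamma(J)|-s+s|\Gamma(J)\cap T|.$$
The first claim follows from $\sigma\le(h+1)s$. Taking $J=V$ gives $D\ge s(m-1)$.

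For the upper bound, note that each $f_v$ depends linearly on the signal. Require the top $s$ coefficients of $f_v$ to vanish for every $v\in T$. These $sm$ linear conditions leave only signals for the empty terminal set. By Proposition 9, every such signal is zero. Hence $D\le sm$. □

The next two propositions are the completeness and the soundness of the reduction.

**Proposition 11.** *The data lie in the union of $K$ subspaces of dimension at most $(1/K+\eta)D$.*

*Proof.* Take $Z$ from Lemma 7. Divide $T$ into groups: one for each component of $G-Z$ that contains terminals, and a singleton for each terminal in $Z$. Every group has size at most $m/h$. Distribute the groups among $K$ classes $T_1,\dots,T_K$, always adding to a currently smallest class. Then $|T_k|\le m/K+m/h$ for every $k$.

Let $S_k$ be the span of the data $x_{u,j}$ with $u\in T_k$. These $K$ subspaces contain all the data. Let $J_k$ be the union of the components of $G-Z$ that avoid $T_k$. Then
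$$\partial J_k\subseteq Z,\qquad |J_k\cap T|\ge m-|T_k|-|Z|.$$
By (2), every signal supported in $J_k$ corresponds to a vector orthogonal to $S_k$. Proposition 10 now gives
$$\begin{aligned}\dim S_k&\le sm-s\big(m-|T_k|-(h+2)|Z|-1\big)\\&\le s\Big(\frac mK+\frac mh+(h+2)hw+1\Big)\\&\le s\Big(\frac mK+\frac{2m}h\Big),\end{aligned}$$
where the last step uses $m/h=(h+3)hw$. On the other hand, $\eta\ge3/h$, $1/K+\eta\le1$ and $m\ge h$ imply
$$\Big(\frac1K+\eta\Big)D\ge\Big(\frac1K+\eta\Big)s(m-1)\ge s\Big(\frac mK+\frac{3m}h-1\Big)\ge s\Big(\frac mK+\frac{2m}h\Big).\qquad\square$$

**Proposition 12.** *From a hyperplane containing at least $\eta N$ data, a separation that splits $T$ can be computed in polynomial time.*

*Proof.* Let $g\ne0$ be the signal corresponding to a normal vector of the hyperplane, and let $J$ be its support. If $u\in T\cap J$, then $g_u$ has fewer than $\sigma$ roots. By (2), the hyperplane therefore contains fewer than $|T\setminus J|\,h\sigma+m\sigma$ data. Since $\eta N\ge2m\sigma$, we obtain $|T\setminus J|>m/h$.

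The pair $(A,B)=(\Gamma(J),V\setminus J)$ is a separation with $A\cap B=\partial J$. Proposition 9 gives both
$$|\partial J|<|A\cap T|\qquad\text{and}\qquad|\partial J|<m/h<|B\cap T|.\qquad\square$$

*Proof of Theorem 8.* Given $(G,w,T)$, construct the data. If they do not span $\mathbb R^D$, Gaussian elimination finds a hyperplane containing all of them. Otherwise, by Proposition 11, the assumed algorithm finds a hyperplane containing at least $\eta N$ of them. In either case Proposition 12 yields a separation that splits $T$. Lemma 6, with $c=O(\eta^{-3})$, gives the approximation algorithm for treewidth, and Theorem 5 gives P = NP. □

It follows that the dimension used by PCA is optimal.

**Corollary 13.** *Fix $K\ge2$, $L\ge1$ and $0<\varepsilon<K$. Unless* P = NP, *there is no polynomial time $(\alpha,L,K-\varepsilon)$-algorithm for $K$ subspaces, for any finite $\alpha$.*

*Proof.* Let $\eta=\min\{1/3,\,1/L,\,\varepsilon/K^2\}$. Given data as in Theorem 8, run such an algorithm with $r=\lfloor(1/K+\eta)D\rfloor$. Since $\mathrm{OPT}=0$, its $L$ subspaces contain all the data, and one of them contains at least an $\eta$ fraction. The dimension of that subspace is at most
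$$(K-\varepsilon)(1/K+\eta)D<(1-\varepsilon/K+K\eta)D\le D.$$
It therefore extends to a hyperplane, and Theorem 8 applies. □

## 3 Approximability for Fixed $r_2+\dots+r_K$

Both subspaces in the hard instances of [12] are large. We now ask how small the second one can be made. The reduction in [12] already gives a lower bound once the two dimensions are allowed to differ.

**Proposition 14.** *Unless* FPT = W[1], *no algorithm for $K=2$ achieves a finite approximation factor in time $f(r_2)$ times a polynomial in the input size, for any computable $f$.*

*Proof.* Marx [10] proved that it is W[1]-hard, with parameters $k$ and $\ell$, to decide whether a graph on $n$ vertices has a set $J$ with $|J|=\ell$ and $|\partial J|\le k$. We may assume $n\ge2\ell+k$. Take the data $e_v$ for all vertices $v$ and $e_u+e_v$ for all edges $uv$. Set $r_1=n-\ell$ and $r_2=\ell+k$. We claim that $J$ exists if and only if $\mathrm{OPT}=0$.

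If $J$ exists, the coordinate subspaces on $V\setminus J$ and $\Gamma(J)$ contain all the data. Conversely, suppose that $S_1\cup S_2$ contains the data, and let $V_i=\{v:e_v\in S_i\}$. Then $V_1\cup V_2=V$ and $|V_i|\le r_i$. For each edge $uv$, two of $e_u,e_v,e_u+e_v$ lie in the same subspace, so the edge lies inside $V_1$ or inside $V_2$. Any set $J$ of $\ell$ vertices outside $V_1$ therefore has $\Gamma(J)\subseteq V_2$, and so $|\partial J|\le k$. □

We show that this is the limit: for constant $r_2$ there is a PTAS. Deshpande, Rademacher, Vempala and Wang [5] gave a PTAS when $K$ and *all* the dimensions are constant. We remove the restriction on $r_1$.

Throughout this section, $t\ge1$ and a rational $0<\delta\le1/4$ are fixed, and the constants in $O(\delta)$ are absolute. We use the following consequence of Cramer's rule. If a basis of maximum volume is chosen from a finite set of vectors, then every vector of the set has coefficients in $[-1,1]$ in that basis.

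### 3.1 The Small Subspaces

We need one theorem from [5]. For every data set $C$ and every $j$, there are $O(j^2/\delta)$ data whose span contains a subspace of dimension at most $j$ with cost on $C$ at most $1+\delta$ times the best possible for that dimension. The next lemma is a version of the enumeration in [5].

**Lemma 15.** *For each $j\le t$, a list of subspaces of dimension at most $j$ can be computed in polynomial time with the following property. For every $C\subseteq\mathcal X$, some subspace in the list has cost on $C$ within a factor $1+O(\delta)$ of the best possible for dimension $j$.*

*Proof.* Include the zero subspace, and suppose that $C$ contains a nonzero vector. Let $E$ be the span given by the theorem above, and let $A=\sum_{x\in C}(P_Ex)(P_Ex)^\top$. The cost on $C$ of a subspace $S\subseteq E$ is
$$\sum_{x\in C}d(x,E)^2+\operatorname{tr}A(I-P_S).$$

Let the columns of $B$ be a basis of maximum volume among the vectors $P_Ex$ with $x\in C$. Then $A=BHB^\top$, where $H\succeq I$ has entries in $[-N,N]$. Round these entries symmetrically to multiples of $\delta/\dim E$, obtaining $H'$. The matrix $A'=BH'B^\top$ satisfies $(1-\delta)A\preceq A'\preceq(1+\delta)A$.

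Apply Fact 3 to $A'$ with dimension $\min\{j,D\}$, and project the resulting subspace onto $E$. Projecting does not increase its distance from any vector of $E$, so the resulting subspace has the required cost. There are only polynomially many possible triples $(E,B,H')$, and we try all those with $H'$ positive semidefinite. □

### 3.2 The Large Subspace

Once the small subspaces are fixed, each datum either uses the large subspace or pays a known penalty. The penalties are at least the squared distances to a subspace of bounded dimension.

**Proposition 16.** *Suppose we are given $\mathcal X$, an integer $r$, a subspace $F$ with $\dim F\le t$, and positive rationals $p_i\ge d(x_i,F)$. In polynomial time we can minimize*
$$\Phi(W)=\sum_i\min\{p_i^2,\ d(x_i,W)^2\}$$
*over subspaces of dimension at most $r$, within a factor $1+O(\delta)$.*

*Proof.* The idea is that either PCA is already good, or its projection matrix is at bounded distance from the optimal one. In the latter case, a bounded number of guesses determines the clustering well enough.

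Assume $r<D$. Let $W^*$ be an optimal subspace of dimension $r$, with value $\Phi^*$. Let $A=\sum_ix_ix_i^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, and put $\lambda=\lambda_{r+1}$. Compute $W_0$ from $A$ and $r$ by Fact 3.

Since $d(x_i,W^*+F)\le\min\{p_i,d(x_i,W^*)\}$ and $\dim(W^*+F)\le r+t$, we have
$$\operatorname{tr}A(I-P_{W^*+F})\le\Phi^*,\qquad\sum_{j>r}\lambda_j\le t\lambda+\Phi^*.\tag{4}$$
If $t\lambda\le\delta\Phi^*$, then $\Phi(W_0)\le(1+\delta)^2\Phi^*$. We keep $W_0$ as a candidate, and assume from now on that $t\lambda>\delta\Phi^*$.

Let $P$ project onto the top $r$ eigenvectors of $A$, so that $A\succeq\lambda P$. By (4),
$$\operatorname{tr}P(I-P_{W^*})\le t+\frac t\delta,\qquad\operatorname{tr}P(I-P_{W_0})\le(1+\delta)\Big(t+\frac t\delta\Big).$$
Both bounds are at most $2t/\delta$. Orthogonal projections $P,Q$ of equal rank satisfy $\|P-Q\|_F^2=2\operatorname{tr}P(I-Q)$. Writing $R=I-P_{W^*}$ and $R_0=I-P_{W_0}$, we conclude that
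$$\|R-R_0\|_F^2\le16t/\delta.\tag{5}$$

Write $x_i/p_i=u_i+y_i$ with $u_i\in F$ and $y_i\perp F$, so that $\|y_i\|\le1$. Among the vectors $u_i$ with $\|Ru_i\|\le2$, choose a basis of maximum volume for their span. Let $B$ have these vectors as its columns; there are at most $t$ of them, and possibly none. Call $i$ *near* if $u_i=Bc_i$ for some $c_i$ with $\|c_i\|_\infty\le1$.

If $i$ is not near, then $\|Ru_i\|>2$, and so $d(x_i,W^*)>p_i$. If $i$ is near, let $z_i=(c_i,y_i)$ and $Z_i=z_iz_i^\top$. Then
$$\frac{d(x_i,W^*)^2}{p_i^2}=y_i^\top R_0y_i+\langle M,Z_i\rangle,\qquad M=\begin{bmatrix}B^\top RB&B^\top R\\RB&R-R_0\end{bmatrix}.\tag{6}$$
We have $\|Z_i\|_F\le t+1$. From $\|RB\|_F^2\le4t$ and (5), we also have $\|M\|_F^2\le16t^2+8t+16t/\delta$.

We now apply the classical perceptron argument. Start with $M'=0$. While some near $i$ has $|\langle M-M',Z_i\rangle|>\delta$, add $\pm\delta(t+1)^{-2}Z_i$ to $M'$, with the sign of that inner product. Each step decreases $\|M-M'\|_F^2$ by at least $\delta^2/(t+1)^2$. So the number of steps is bounded in terms of $t$ and $\delta$ alone. Although $W^*$ is unknown, we can thus enumerate all possibilities for $B$ and for the final $M'$ in polynomial time.

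For each possibility, let $C$ be the set of near indices with $y_i^\top R_0y_i+\langle M',Z_i\rangle\le1$. Apply Fact 3 to $\sum_{i\in C}x_ix_i^\top$ to obtain a candidate $W$. For the correct possibility, (6) and the bound for indices that are not near give
$$d(x_i,W^*)^2\le(1+\delta)p_i^2\quad(i\in C),\qquad d(x_i,W^*)^2\ge(1-\delta)p_i^2\quad(i\notin C).$$
Therefore
$$\Phi(W)\le\sum_{i\notin C}p_i^2+(1+\delta)\sum_{i\in C}d(x_i,W^*)^2\le(1+O(\delta))\Phi^*.$$
We return the best candidate. □

**Theorem 17.** *For every fixed $t$, KSS has a PTAS on the instances with $r_2+\dots+r_K\le t$, where $r_1$, $D$ and $N$ are unrestricted.*

*Proof.* For $K=1$, use Fact 3. Otherwise, try all choices of $S_2,\dots,S_K$ from the lists of Lemma 15. There are polynomially many, since $K\le t+1$.

For each choice, let $F=S_2+\dots+S_K$ and $q_i=\min_{k\ge2}d(x_i,S_k)^2$. Discard the data with $q_i=0$. For the others, choose positive rationals $p_i$ with $q_i\le p_i^2\le(1+\delta)q_i$. Then $p_i\ge d(x_i,F)$, so Proposition 16 with $r=r_1$ supplies a subspace $S_1$. The cost of $S_1,\dots,S_K$ is at most $\Phi(S_1)$.

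For one of the choices, each $S_k$ with $k\ge2$ is within a factor $1+O(\delta)$ of optimal on the $k$-th cluster of an optimal solution. For that choice, $\min_W\Phi(W)\le(1+O(\delta))\mathrm{OPT}$. The best solution found therefore has cost at most $(1+O(\delta))\mathrm{OPT}$. □

Call a family of dimension sequences $(r_1,\dots,r_K)$ *hereditary* if it is closed under deleting entries and decreasing entries, followed by sorting.

**Corollary 18.** *Assume* P ≠ NP. *KSS restricted to a hereditary family has a PTAS if and only if the family omits some sequence $(r,r)$ and some sequence $(1,\dots,1)$.*

*Proof.* If the family contains all sequences of one of these two kinds, Corollary 5 or Theorem 7 of [12] excludes a PTAS. If it omits one of each kind, then $r_2$ and $K$ are both bounded on the family, and Theorem 17 applies. □
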